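# Logistic Regression from Matrix Masked Data without a Covariate Model: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix masking with added noise releases a data set that carries only noisy first and second sample moments. Valid logistic regression on such data has so far required covariates that are Gaussian within each outcome class. We determine what is possible without a covariate model. The first two moments confine the slope vector to an explicit half-space, and to no smaller closed set. When the $n$ records are instead masked in blocks of size $m$, we construct an asymptotically normal estimator of all the coefficients, with valid confidence intervals. For bounded covariates we then find the minimax error, to first order on the logarithmic scale, as $m$ and the noise variance $\sigma^2$ grow. Uniformly consistent estimation is possible if and only if $m(1+\sigma^2)=n^{o(1)}$, and root-$n$ estimation if and only if $m$ and $\sigma$ stay bounded. Under $(\varepsilon,\delta)$-differential privacy, the best block size is of order $\varepsilon^{-2}\log(1/\delta)$.

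## 1 Introduction

A method of private data collection is useful only if standard analyses remain valid on its output. Matrix masking multiplies the data matrix by a secret random orthogonal matrix (Ting et al., 2008). The triple matrix-masking (TM²) protocol does this without showing the raw records to a central party (Wu et al., 2017; Ding et al., 2020). Adding Gaussian noise gives the TM²+Noise scheme, whose differential privacy was studied by Ding et al. (2022). Linear regression survives this scheme because it depends only on the first two moments. Logistic regression, the usual model for a binary health outcome, has no such property.

Nghiem, Ding and Wu (2024) gave the first valid logistic analysis of TM²+Noise data. Extending an identity of Haggstrom (1983), they showed that a rescaled, noise-corrected least squares estimator is consistent when $\sigma^4/n\to0$. They assume that the covariates of interest are Gaussian given the outcome and the confounders. This assumption excludes binary covariates, including two of the three in their application. Their method does not estimate the coefficients of the confounders, and their sensitivity analysis shows coverage declining in large samples when the assumption fails. It was not known whether any analysis of masked data can do without such an assumption, or at what cost.

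In this paper, we answer both questions. We first compute the closure of the set of slopes compatible with given first and second moments (Theorem 3.1). It is a half-space, so these moments typically determine neither the size nor the sign of any slope. We then turn to block-diagonal masks, which Ding et al. (2022) suggested as a way to save computation. The variation of the moments between blocks restores identification, and it yields root-$n$ inference for all coefficients under any sub-Gaussian covariate law (Theorem 3.2). Our main result, Theorem 3.3, gives matching upper and lower bounds for the minimax error as the block size and noise grow. It covers the single mask of Nghiem et al., masking without noise, and noise without masking. As a consequence, we find the best block size for a given privacy level (Corollary 3.1).

Several earlier methods are related. With no masking and an unperturbed response, root-$n$ estimators that need no covariate model are classical (Stefanski and Carroll, 1987; Huang and Wang, 2001). Weinberg and Umbach (1999) fit logistic models to sums of covariates, but their pools are formed within outcome classes. Linton and Whang (2002), Meister (2007) and Delaigle and Zhou (2015) study estimation from group totals, and we borrow from this literature the idea of taking a root of an empirical transform. Huggins et al. (2017) and Limpoco et al. (2024) approximate the logistic likelihood by polynomials, which requires releasing higher moments to reduce the bias. Ray Choudhury et al. (2026) obtain minimax results without a covariate model when covariates are missing. To our knowledge, no earlier work gives the minimax error of a logistic coefficient from masked blocks. Two ingredients give the exact exponent: a Padé approximation in the estimator, and a matching pair of logistic models built from a Bézout identity.

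## 2 Notations and model setup

The raw records are $n$ independent copies of a row vector $D=(y,X)\in\{0,1\}\times\mathbb R^p$. Put $d=p+1$. For a matrix or row vector $Z$, write $\widetilde Z=(\mathbf 1,Z)$. We assume

$$
P(y=1\mid X)=\frac{\exp(\widetilde X\beta)}{1+\exp(\widetilde X\beta)},\qquad \beta=(\beta_0,\beta_1^\top)^\top\in\mathbb R^d. \tag{1}
$$

The records are divided, independently of their values, into $K=n/m$ known blocks of size $m$. Let $\mathbf D_g$ be the $m\times d$ matrix of block $g$. The analyst observes

$$
\mathbf W_g=\mathbf M_g\mathbf D_g+\sigma\mathbf U_g,\qquad g=1,\dots,K. \tag{2}
$$

Here $\mathbf M_g$ is unknown and uniformly distributed on the orthogonal matrices that fix $\mathbf 1$. The matrix $\mathbf U_g$ has independent $N(0,1)$ entries, and $\sigma\ge0$ is known. All these matrices are independent. The case $m=n$ is a single mask, and $m=1$ is plain noise addition. We write $s=1+\sigma^2$.

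Let $\mathbf Z_g=\mathbf D_g+\sigma\mathbf U_g$. Then $\mathbf W_g$ has the law of $\mathbf M_g\mathbf Z_g$. Two matrices with the same Gram matrix $\widetilde{\mathbf Z}^\top\widetilde{\mathbf Z}$ differ by an orthogonal map that fixes $\mathbf 1$. Observing $\mathbf W_g$ is therefore statistically equivalent to observing $\widetilde{\mathbf Z}_g^\top\widetilde{\mathbf Z}_g$.

We use two conditions, with fixed constants $L\ge2$, $0<\lambda\le0.01$ and $L_1>0$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

**Condition 1.** $|\beta|\le L$ and $E(\widetilde X^\top\widetilde X)\succeq\lambda I$.

**Condition 2.** $E\exp(|X|^2/L_1^2)\le2$.

Let $\mathcal P$ be the class of laws that satisfy (1) and Condition 1 and have $X\in[-1,1]^p$. The minimax error is

$$
\mathcal R=\mathcal R(n,m,\sigma)=\inf_{\hat\beta}\ \sup_{\mathcal P}\ \bigl(E|\hat\beta-\beta|^2\bigr)^{1/2},
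$$

where $\hat\beta$ ranges over all estimators based on (2). The letters $c$ and $C$ denote positive constants that depend only on $p,L,\lambda,L_1$ and may change from line to line.

## 3 Methodology

### 3.1 What the first two moments identify

A single mask reveals only noisy estimates of the mean and covariance of $(y,X)$. Suppose that these were known exactly, and that the covariance matrix is nonsingular. Put $\pi=E(y)$, $\Sigma_{xx}=\mathrm{Var}(X)$, $\Sigma_{xy}=\mathrm{Cov}(X,y)$ and $v=\Sigma_{xy}^\top\Sigma_{xx}^{-1}\Sigma_{xy}$, so that $v<\pi(1-\pi)$. For $v>0$, define

$$
J=\min_{v/\pi<a<1-\pi}\ \frac{av}{v+a^2}\left\{\mathrm{logit}(\pi+a)-\mathrm{logit}\Bigl(\pi-\frac va\Bigr)\right\}. \tag{3}
$$

**Theorem 3.1.** *Let $p\ge2$ and $\Sigma_{xy}\ne0$. Consider all models (1), with arbitrary covariate law, that have the given mean and covariance. The closure of the set of their slopes $\beta_1$ is*
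$$\{b\in\mathbb R^p:\ b^\top\Sigma_{xy}\ge J\}.$$

The proof is in Appendix A.1. Unless $\Sigma_{xy}$ is parallel to the $j$-th coordinate axis, the compatible values of $\beta_{1j}$ are dense in the real line. The construction uses rare extreme covariate values. Theorem 3.3 will show that bounding the covariates does not restore uniform consistency under a single mask.

### 3.2 Polynomial estimating equations

Write $\check y=2y-1$ and $t=\widetilde Xb$ for $b\in\mathbb R^d$. The exponential loss $E\exp(-\check yt/2)$ is minimized at $\beta$ (Friedman et al., 2000). Its product over a block is invariant to masking, because $\sum_i\check y_i\widetilde X_i$ is a linear function of the Gram matrix. Moreover,

$$
E\Bigl\{\exp\Bigl(-\frac12\sum_{i=1}^m\check y_i\widetilde X_ib\Bigr)\Bigm|X_1,\dots,X_m\Bigr\}=\prod_{i=1}^m\frac{\cosh\{\widetilde X_i(b-\beta)/2\}}{\cosh(\widetilde X_i\beta/2)}, \tag{4}
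$$

which is again minimized at $b=\beta$. This explains why replicated blocks identify $\beta$. However, the statistic in (4) has relative variance exponential in $m$, and it does not account for noise.

We therefore replace $e^{t/2}$ by the numerator of the diagonal Padé approximant to $e^t$,

$$
P_k(t)=\sum_{j=0}^kp_{kj}t^j,\qquad p_{kj}=\frac1{j!}\prod_{i=0}^{j-1}\frac{k-i}{2k-i}.
$$

Set $p_{kj}=0$ for $j>k$. Then $0\le p_{kj}\le p_{\infty j}:=2^{-j}/j!$, and $p_{kj}\to p_{\infty j}$ as $k\to\infty$. Accordingly, put $P_\infty(t)=e^{t/2}$. The classical remainder formula (Baker and Graves-Morris, 1996) is

$$
e^tP_k(-t)-P_k(t)=\frac{(-1)^kt^{2k+1}}{(2k)!}\int_0^1e^{tu}u^k(1-u)^k\,du. \tag{5}
$$

Our estimating function and its mean are

$$
\psi_k(D;b)=\widetilde X^\top\check y\,P_k(-\check yt),\qquad \Psi_k(b)=E\psi_k(D;b).
$$

The case $k=1$ gives the normal equations of least squares, and $k=\infty$ gives the exponential loss.

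Since $\check y^2=1$, every term of $\psi_k$ is a quadratic function of the record times a power of $t^2$. To use this, let $Q=(\check y\widetilde X,\ t\widetilde X)^\top\in\mathbb R^{2d}$, and define the power series

$$
F(z)=E\,e^{zt^2},\qquad N(z)=E\,(Qe^{zt^2}).
$$

Their dependence on $b$ is suppressed. For a series $f=\sum_rf_rz^r$ whose coefficients have upper and lower halves $f_r',f_r''\in\mathbb R^d$, put

$$
\mathcal T_kf=\sum_{0\le r\le k/2}r!\,(p_{k,2r}f_r'-p_{k,2r+1}f_r''). \tag{6}
$$

Then $\psi_k=\mathcal T_k(Qe^{zt^2})$ and $\Psi_k=\mathcal T_kN$. It remains to estimate $N$.

### 3.3 Estimation and inference from block-masked data

We remove the noise with the complex-variable correction of Stefanski (1989). For a polynomial $f$ in the entries of a block, let

$$\mathcal Hf(\mathbf W)=E\{f(\mathbf W+\mathrm i\sigma\mathbf U')\mid\mathbf W\},$$

where $\mathbf U'$ is an independent standard Gaussian matrix. Then $E\,\mathcal Hf(\mathbf Z+\sigma\mathbf U)=f(\mathbf Z)$ for each fixed $\mathbf Z$.

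Let $t_{gi}$ and $Q_{gi}$ be $t$ and $Q$ evaluated at row $i$ of $\mathbf W_g$. Applying $\mathcal H$ to each coefficient in $z$, define

$$
A_g(z)=\mathcal H\Bigl[e^{z\sum_it_{gi}^2}\Bigr],\qquad B_g(z)=\mathcal H\Bigl[\Bigl(\frac1m\sum_iQ_{gi}\Bigr)e^{z\sum_it_{gi}^2}\Bigr]. \tag{7}
$$

These are explicit Gaussian integrals. For example, with $\omega=\sigma^2|b_1|^2$, where $b_1$ is the slope part of $b$,

$$A_g(z)=(1+2\omega z)^{-m/2}\exp\Bigl\{\frac{z\sum_it_{gi}^2}{1+2\omega z}\Bigr\}.$$

The sums in (7) are invariant to masking. Hence $A:=EA_g=F^m$ and $B:=EB_g=NF^{m-1}$, so that $N=BA^{1/m-1}$. Let $\bar A$ and $\bar B$ be the averages over blocks, and let $\Theta=\{b:|b|\le L+1\}$. The proposed estimator is

$$
\hat N=\bar B\,\bar A^{1/m-1},\qquad \hat\Psi_k=\mathcal T_k\hat N,\qquad \hat\beta_k\in\arg\min_{b\in\Theta}|\hat\Psi_k(b)|. \tag{8}
$$

The power is taken as a formal series, which is well defined because $\bar A(0)=1$. Only coefficients up to order $k/2$ are needed.

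For standard errors, evaluate $\hat H=\nabla\hat\Psi_k$ and

$$
\hat\xi_g=\mathcal T_k\Bigl[\bar A^{1/m-1}(B_g-\bar B)-\Bigl(1-\frac1m\Bigr)\hat N\,\frac{A_g-\bar A}{\bar A}\Bigr] \tag{9}
$$

at $b=\hat\beta_k$. Then put $\hat V=m\hat H^{-1}\bigl(K^{-1}\sum_g\hat\xi_g\hat\xi_g^\top\bigr)\hat H^{-\top}$.

**Theorem 3.2.** *Assume (1) and Conditions 1–2. Fix $m\ge1$ and $\sigma\ge0$, and let $k\ge\log n$. As $n\to\infty$,*
$$\sqrt n(\hat\beta_k-\beta)\to N(0,V)\quad\text{in distribution},$$
*where $V$ is positive definite, and $\hat V\to V$ in probability.*

The proof is in Appendix A.3. Thus $\hat\beta_{k,j}\pm z_{\alpha/2}(\hat V_{jj}/n)^{1/2}$ is an asymptotic $100(1-\alpha)\%$ confidence interval for the $j$-th coefficient. The covariates may be continuous, discrete or mixed. The intercept and the coefficients of confounders are included.

### 3.4 Minimax error

We now allow $m$ and $\sigma$ to grow. Define

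$$
a_k=\frac sk\Bigl(1+\frac mk\Bigr)^{1/2},\qquad \Gamma=s+(ms^2)^{1/3}.
$$

The next result shows that the balance of bias and variance in (8) is also a limit on every other estimator.

**Proposition 3.1.** *For all $n,m,\sigma$ and every integer $k\ge1$,*

$$
\sup_{\mathcal P}\bigl(E|\hat\beta_k-\beta|^2\bigr)^{1/2}\le C^k\left\{k^{-2k}+s\sqrt{\frac{m\,(1\vee a_k)^k}{n}}\right\}. \tag{10}
$$

*If $k\ge\log n$, the left side is also at most $e^{C\Gamma}/\sqrt n$. Conversely, $\mathcal R\ge c/\sqrt n$, and for every $k$ with $a_k\ge1$,*

$$
\mathcal R\ge C^{-k}\min\left\{k^{-2k},\ \sqrt{\frac{a_k^{\,k}}{mn}}\right\}. \tag{11}
$$

The proof is in Appendices A.4 and A.5. Optimizing over $k$ gives our main result, proved in Appendix A.6. We write $\log_+x=\max(\log x,0)$.

**Theorem 3.3.** *Let $n\to\infty$, with $m$ and $\sigma$ depending on $n$ in any way.*

*(a) $\mathcal R\to0$ if and only if $\log(ms)=o(\log n)$.*

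*(b) In that case,*

$$
\log\mathcal R=-(2+o(1))\,k_n\log k_n,\qquad k_n=\frac{\log n}{4\log\log n+\log_+\Bigl\{\dfrac s{\log n}\Bigl(1+\dfrac m{\log n}\Bigr)^{1/2}\Bigr\}}. \tag{12}
$$

*This is attained by $\hat\beta_k$ for a suitable $k\sim k_n$. In particular, if $m=(\log n)^{u+o(1)}$ and $s=(\log n)^{w+o(1)}$ for fixed $u,w\ge0$, then*

$$
\mathcal R=n^{-2/(4+\nu)+o(1)},\qquad \nu=\max\Bigl\{0,\ w-1,\ w+\frac{u-3}2\Bigr\}. \tag{13}
$$

*(c) $\mathcal R=O(n^{-1/2})$ if and only if $m$ and $\sigma$ are bounded. For fixed $m$ and $\sigma$,*

$$
c\,e^{c\Gamma}\le\liminf_n n\mathcal R^2\le\limsup_n n\mathcal R^2\le e^{C\Gamma}.
$$

Part (a) measures how much the Gaussian assumption contributes in Nghiem et al. (2024). With that assumption, one mask and any $\sigma=o(n^{1/4})$ suffice. Without it, neither the block size nor the noise may grow as a power of $n$.

### 3.5 Choice of block size under differential privacy

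Call two data sets neighbors if they differ in one record, where records lie in $\{0,1\}\times[-1,1]^p$. The release is $(\varepsilon,\delta)$-differentially private (DP) if its laws under any two neighbors satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$.

**Corollary 3.1.** *Let $0<\varepsilon\le1$, $0<\delta\le\min(\varepsilon^2,0.01)$ and $\Pi=\varepsilon^{-2}\log(1/\delta)$.*

*(a) Every $(\varepsilon,\delta)$-DP choice of $(m,\sigma)$ has $\liminf n\mathcal R^2\ge c\exp(c\Pi^{1/3})$. If $m=1$, then $\liminf n\mathcal R^2\ge c\exp(c\Pi)$.*

*(b) For a sufficiently large constant $C_0$, the choice $\sigma=1$, $m=\lceil C_0\Pi\rceil$ is $(\varepsilon,\delta)$-DP and has $\limsup n\mathcal R^2\le\exp(C\Pi^{1/3})$.*

*(c) A private design has $\Gamma=O(\Pi^{1/3})$ only if $m\asymp\Pi$ and $\sigma\asymp1$.*

The proof is in Appendix A.7. Under strict privacy, intermediate blocks are thus far better than either extreme. Noise alone has a much larger exponent, and a single mask allows no uniformly consistent estimator.

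## 4 Illustrations

Let $X=\pm1$ with equal probabilities, and let $\beta_0=0$. The correlation of $X$ and $y$ is $r=\tanh(\beta_1/2)$. The estimator of Nghiem et al. converges to the least squares slope divided by the residual variance, which here is
$$\frac{2r}{1-r^2}=\sinh\beta_1.$$
At $\beta_1=2$ this limit is $3.63$.

In this example $t^2$ is constant at $b=\beta$. When $\sigma=0$, the formula for $V$ in Appendix A.3 therefore gives $V=4\cosh^2(\beta_1/2)I$ for every fixed $m$. This equals the asymptotic variance of the maximum likelihood estimator on the raw data. The exponential factor in Theorem 3.3(c) is a worst case over covariate laws, and (8) does not incur it at every law.

Table 1 lists some consequences of Theorem 3.3.

**Table 1.** Minimax error for selected designs.

| Block size $m$ | $1+\sigma^2$ | $\mathcal R$ |
|---|---|---|
| bounded | bounded | of order $n^{-1/2}$ |
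| $(\log n)^3$ | bounded | $n^{-1/2+o(1)}$ |
| $(\log n)^7$ | bounded | $n^{-1/3+o(1)}$ |
| at most $\log n$ | $(\log n)^3$ | $n^{-1/3+o(1)}$ |
| $\exp\sqrt{\log n}$ | bounded | $\exp\{-(2+o(1))\sqrt{\log n}\,\log\log n\}$ |
| at least $n^{0.01}$ | any | bounded away from zero |

## 5 Conclusion

Without a covariate model, what masked data reveal about a logistic regression depends on how many records are mixed together. One mask rules out uniformly consistent estimation. Blocks of fixed size allow root-$n$ inference at any fixed noise level, with no change to the variables that participants submit. Theorem 3.3 describes the transition between these cases.

Our results treat $p$ as fixed and the records as identically distributed across blocks. The lower bounds concern the release (2), and do not apply to other protocols such as secret shuffling or the submission of nonlinear features. We have not matched the constants in Theorem 3.3(c), and we have not studied (8) numerically. These questions and the extension to multinomial responses remain for future work.

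## A Appendix

### A.1 Proof of Theorem 3.1

By an affine change of covariates, assume $EX=0$ and $\Sigma_{xx}=I$. Write $\gamma=\Sigma_{xy}$, so that $|\gamma|^2=v$. Let $h(q)=(q-\pi)\,\mathrm{logit}\,q$ on $(0,1)$. Then

$$h''(q)=\frac1q+\frac1{1-q}+\frac\pi{q^2}+\frac{1-\pi}{(1-q)^2},$$

so $h''>0$ and $h^{(4)}>0$. A two-valued variable $q$ with mean $\pi$ and variance $v$ takes the values $\pi+a$ and $\pi-v/a$ for some $a$. The expression minimized in (3) is $Eh(q)$ for this variable. It is continuous in $(a,v)$ and tends to infinity at both ends of the range of $a$.

*Necessity.* Let $q=P(y=1\mid X)$. Then $Eq=\pi$ and $\mathrm{Cov}(X,q)=\gamma$. Hence $\mathrm{Var}(q)\ge v$ and $\beta_1^\top\gamma=Eh(q)$.

Shrink $q$ linearly towards $\pi$ until its variance is $v$. By convexity, this does not increase $Eh(q)$. Next replace its law by the two-point Gauss quadrature rule, which has nodes in $(0,1)$ and the same first three moments. The cubic that matches $h$ and $h'$ at the two nodes lies below $h$, because $h^{(4)}>0$. So this step does not increase $Eh(q)$ either. Therefore $\beta_1^\top\gamma\ge J$.

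*Sufficiency.* It suffices to approximate any $b$ that satisfies $b^\top\gamma>J$ and is not parallel to $\gamma$. By continuity, there is a two-valued $q$ with mean $\pi$, variance $v'>v$ and $Eh(q)=b^\top\gamma$. The variable $T=\mathrm{logit}\,q$ is affine in $q$, so
$$\mathrm{Var}(T)=(b^\top\gamma)^2/v'<|b|^2.$$

For large $M$, form $T_M$ by replacing $T$, with probability $\{|b|^2-\mathrm{Var}(T)\}/M^2$, by one of $\pm M$. Choose the probabilities of the two signs so that $q_M=\mathrm{logit}^{-1}T_M$ has mean $\pi$. As $M\to\infty$,

$$\mathrm{Var}(T_M)\to|b|^2,\qquad \mathrm{Cov}(T_M,q_M)\to b^\top\gamma,\qquad \mathrm{Var}(q_M)\to v'.$$

Since $b$ is not parallel to $\gamma$, there are vectors $b_M\to b$ with $|b_M|^2=\mathrm{Var}(T_M)$ and $b_M^\top\gamma=\mathrm{Cov}(T_M,q_M)$. Put

$$e=\frac{b_M}{|b_M|},\quad \gamma_\perp=\gamma-(e^\top\gamma)e,\quad \xi=\frac{T_M-ET_M}{|b_M|},\quad \zeta=q_M-\pi-(e^\top\gamma)\xi.$$

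Then $\xi$ and $\zeta$ are uncorrelated, and $\mathrm{Var}(\zeta)>|\gamma_\perp|^2$ for large $M$. Define

$$X^\top=\xi e+\frac{\zeta\,\gamma_\perp}{\mathrm{Var}(\zeta)}+G,\qquad G\sim N\Bigl(0,\ I-ee^\top-\frac{\gamma_\perp\gamma_\perp^\top}{\mathrm{Var}(\zeta)}\Bigr),$$

with $G$ independent of $T_M$. This $X$ has mean zero and identity covariance. Also $\mathrm{Cov}(X,q_M)=\gamma$ and $T_M=ET_M+Xb_M$. Drawing $y$ with success probability $q_M$ gives a model (1) with the required moments and slope $b_M$. ∎

### A.2 Two lemmas for the estimator

Throughout this subsection, assume Conditions 1–2. For a power series put $\|f\|_\rho=\sum_r|f_r|\rho^r$. This norm is submultiplicative. Since $r!/(2r)!\le1/r!$, definition (6) gives

$$
|\mathcal T_kf|\le2\|f\|_\rho\max_{0\le r\le k/2}\frac{\rho^{-r}}{r!}. \tag{A1}
$$

Let $\alpha_1=(\bar A-A)/A$ and $\alpha_2=(\bar B-B)/A$. Define
$$\mathcal E=\sup_b\,(\|\alpha_1\|_\rho+\|\alpha_2\|_\rho),$$
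where the supremum is over complex vectors $b$ with $|b|\le L+2$.

**Lemma 1.** *There is a constant $c_0\in(0,1)$ such that, for $0<\rho\le c_0/s$,*

$$(E\mathcal E^2)^{1/2}\le CsK^{-1/2}\exp(Cms^2\rho^2).$$

*On the event $\mathcal E\le1/2$, uniformly in $b$,*

$$\|\hat N-N\|_\rho\le C\mathcal E,\qquad \|\hat N-N-F\alpha_2+(1-1/m)N\alpha_1\|_\rho\le C\mathcal E^2.$$

*Proof.* For a block $\mathbf Z$, let $S(\mathbf Z)=\widetilde{\mathbf Z}^\top\widetilde{\mathbf Z}-mE(\widetilde D^\top\widetilde D)$. Define

$$e_r=\Bigl|K^{-1}\sum_g\mathcal H[S^{\otimes r}](\mathbf W_g)-E\,S(\mathbf D_1)^{\otimes r}\Bigr|.$$

This is the norm of an average of independent centered tensors, and $e_0=0$.

Each entry of $S(\mathbf D_1+\sigma\mathbf U+\mathrm i\sigma\mathbf U')$ is a sum of $m$ independent centered variables with sub-exponential norm at most $Cs$. By Bernstein's inequality, its $L^{2r}$ norm is at most $Cs(\sqrt{mr}+r)$. Jensen's inequality and the rotation invariance of the noise then give, for $r\ge1$,

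$$(Ee_r^2)^{1/2}\le K^{-1/2}\{Cs(\sqrt{mr}+r)\}^r.$$

Multiply $A,B,\bar A,\bar B$ by $\exp(-mzEt^2)$, and mark the products by a circle. This leaves $\alpha_1$ and $\alpha_2$ unchanged. Both $\sum_it_i^2-mEt^2$ and $\sum_iQ_i-mEQ$ are linear functions of $S$ with norm at most $C$. Hence, simultaneously for all $b$,

$$\|\bar A^\circ-A^\circ\|_\rho+\|\bar B^\circ-B^\circ\|_\rho\le C\sum_{r\ge0}\frac{(C\rho)^r}{r!}\Bigl(e_r+\frac{e_{r+1}}m\Bigr).$$

For $c_0$ small, the $L^2$ norm of the right side is at most

$$CsK^{-1/2}\sum_{r\ge0}(Cs\rho)^r\Bigl(\frac{m^{r/2}}{\sqrt{r!}}+1\Bigr)\le CsK^{-1/2}e^{Cms^2\rho^2}.$$

Condition 2 gives $\|Ee^{z(t^2-Et^2)}-1\|_\rho\le C\rho^2\le1/2$. Thus $\|1/A^\circ\|_\rho\le e^{Cm\rho^2}$, which proves the first claim.

The other claims follow from the identity
$$\hat N=(N+F\alpha_2)(1+\alpha_1)^{1/m-1}.$$
Indeed $\|F\|_\rho+\|N\|_\rho\le C$, and the coefficients of this binomial series are at most one in absolute value. ∎

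**Lemma 2.** *We have $\Psi_\infty(\beta)=0$ and $|\Psi_k(\beta)|\le(C/k)^k$. On $\mathcal P$, $|\Psi_k(\beta)|\le(C/k)^{2k}$. There is a constant $k_0$ such that, for $k\ge k_0$ and $0<\rho\le c_0/s$,*

$$
\bigl(E|\hat\beta_k-\beta|^2\bigr)^{1/2}\le C|\Psi_k(\beta)|+Cs\sqrt{\frac mn}\,e^{Cms^2\rho^2}\max_{0\le r\le k/2}\frac{\rho^{-r}}{r!}. \tag{A2}
$$

*Proof.* At $b=\beta$,
$$E\{\check yP_k(-\check yt)\mid X\}=\frac{e^tP_k(-t)-P_k(t)}{1+e^t}.$$
This is zero for $k=\infty$. For finite $k$, (5) bounds its absolute value by $|t|^{2k+1}/(2k)!$. The bias bounds follow, since $E|\widetilde X|^j\le(C\sqrt j)^j$ under Condition 2 and $|\widetilde X|\le C$ on $\mathcal P$.

By Conditions 1–2, $E\{\widetilde X^\top\widetilde X1(|X|\le C)\}\succeq\lambda I/2$ for large $C$. Therefore, on $\Theta$,

$$-\nabla\Psi_\infty(b)=\tfrac12E(\widetilde X^\top\widetilde Xe^{-\check yt/2})\succeq cI.$$

Also, by dominated convergence,

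$$\sup_\Theta|\nabla\Psi_k-\nabla\Psi_\infty|\le\sum_{j\ge1}j\,|p_{kj}-p_{\infty j}|\,(C\sqrt j)^{j+1}\to0.$$

So $|\Psi_k(b)-\Psi_k(\beta)|\ge c|b-\beta|$ on the convex set $\Theta$ for $k\ge k_0$. The definition of $\hat\beta_k$ now gives

$$c|\hat\beta_k-\beta|\le2|\Psi_k(\beta)|+2\sup_\Theta|\hat\Psi_k-\Psi_k|.$$

On the event $\mathcal E\le1/2$, apply (A1) and Lemma 1. On its complement, $|\hat\beta_k-\beta|\le2L+1\le C\mathcal E$. This proves (A2). ∎

### A.3 Proof of Theorem 3.2

Fix $\rho=c_0/s$. In this proof, constants may also depend on $m$ and $\sigma$. Since $k\ge\log n$, Lemma 2 gives $\Psi_k(\beta)=O(1/n)$ and $\hat\beta_k-\beta=O_p(n^{-1/2})$.

By Lemma 1 and (A1), the polynomial $\hat\Psi_k-\Psi_k$ tends to zero in probability, uniformly on the complex ball of radius $L+2$. Cauchy's estimates give the same for its Jacobian on $\Theta$. With probability tending to one, $\hat\beta_k$ is therefore an interior minimizer of $|\hat\Psi_k|^2$ at which $\nabla\hat\Psi_k$ is nonsingular. It is then a root of $\hat\Psi_k$. Also $\hat H\to H:=\nabla\Psi_\infty(\beta)$ in probability.

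The operators $\mathcal T_k$ converge to $\mathcal T_\infty$ in operator norm, because $p_{kj}\to p_{\infty j}$ and $\rho^{-r}/r!\to0$. The expansion in Lemma 1 thus gives
$$\hat\Psi_k(\beta)=K^{-1}\sum_g\xi_g+o_p(n^{-1/2}),$$
where, at $b=\beta$,

$$\xi_g=\mathcal T_\infty\Bigl[A^{1/m-1}(B_g-B)-\Bigl(1-\frac1m\Bigr)N\,\frac{A_g-A}A\Bigr].$$

The $\xi_g$ are i.i.d. and centered. They are square integrable by Lemma 1 with $K=1$. The central limit theorem and a first-order expansion of $\hat\Psi_k$ give the stated limit, with
$$V=mH^{-1}\mathrm{Var}(\xi_1)H^{-1}.$$

For a raw record $D$ in block $g$, we have $E(A_g\mid D)=e^{zt^2}F^{m-1}$ and

$$E(B_g\mid D)=e^{zt^2}\Bigl\{\frac1mQF^{m-1}+\Bigl(1-\frac1m\Bigr)NF^{m-2}\Bigr\}.$$

Substitution gives $E(\xi_g\mid D)=\psi_\infty(D;\beta)/m$. These projections are orthogonal for the $m$ records of the block. Hence

$$m\mathrm{Var}(\xi_g)\succeq\mathrm{Var}\{\psi_\infty(D;\beta)\}=E(\widetilde X^\top\widetilde X)\succ0.$$

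Finally, let $G_g=\sup_b(\|A_g\|_\rho+\|B_g\|_\rho)$, with the supremum over the complex ball. It is square integrable by Lemma 1. By Cauchy's estimates, $A_g$ and $B_g$ are Lipschitz in $b$ on $\Theta$ with constant $CG_g$. Comparing (9) with $\xi_g$ gives
$$|\hat\xi_g-\xi_g|\le o_p(1)(1+G_g),$$
with the $o_p(1)$ factor common to all $g$. The law of large numbers then gives $\hat V\to V$. ∎

### A.4 Proof of Proposition 3.1: upper bounds

For $k<k_0$ both claims are trivial after enlarging $C$, because the error is bounded. Let $k\ge k_0$.

Take $\rho=c_0/(ka_k)$ in (A2). Then $\rho\le c_0/s$ and $ms^2\rho^2\le k$. For $r\le k/2$,

$$\frac{\rho^{-r}}{r!}=\Bigl(\frac{a_k}{c_0}\Bigr)^r\frac{k^r}{r!}\le C^k(1\vee a_k)^{k/2}.$$

This proves (10).

Now take $\rho=c_0/\Gamma$. Then $ms^2\rho^2\le\Gamma$, $s\sqrt m\le\Gamma^{3/2}$ and $\rho^{-r}/r!\le e^{\Gamma/c_0}$. For $k\ge\log n$ the bias term is $O(1/n)$. This gives the bound $e^{C\Gamma}/\sqrt n$. ∎

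### A.5 Proof of Proposition 3.1: lower bounds

We use Le Cam's two-point inequality (Tsybakov, 2009). If two laws in $\mathcal P$ have coefficients at distance $\eta$, and their releases are within total variation distance $1/2$, then $\mathcal R\ge\eta/4$. Keeping the covariate law fixed and taking $\eta=c/\sqrt n$ gives $\mathcal R\ge c/\sqrt n$, even for raw data.

For (11) we match moments, in the spirit of Lepski et al. (1999). The difficulty is that both laws must be exactly logistic. A perturbation of one outcome class then dictates the perturbation of the other.

**Step 1: two logistic models.** Write $x$ for the first covariate. Let the other covariates be uniform on $[-1,1]$, independent of each other and of $(x,y)$. Under $\mathbb P_0$, let $(x,y)$ have density $f(x)e^{xy}$, where $f\propto(1-x^2)^4$ on $[-1,1]$. This is model (1) with first slope $1$ and all other coefficients zero. All functions of $x$ in this step are extended by zero outside $[-1,1]$.

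Let $0<\eta\le1$, $\gamma=1+\eta$ and $G=(e^{\gamma x}-e^x)f$. There is a unique polynomial $u$ of degree less than $k$ such that $G_*=(1-x^2)^{2k+4}u$ satisfies

$$\int x^jG_*\,dx=\int x^jG\,dx,\qquad 0\le j<k.$$

Let $[u]$ be the sum of the absolute values of the coefficients of $u$. Expansion in Legendre polynomials gives $[u]^2\le C^k\int_{-1/2}^{1/2}u^2$. Consequently,

$$C^{-k}[u]^2\le\int uG_*=\int uG\le C\eta[u],$$

so $[u]\le C^k\eta$.

Next take the Bézout polynomial familiar from Daubechies (1988),

$$R(z)=\sum_{j=k}^{2k-1}\binom{2k-1}jz^j(1-z)^{2k-1-j}.$$

It contains only the powers $z^k,\dots,z^{2k-1}$. It satisfies $[R]\le9^k$ and $R(z)+R(1-z)=1$. With $\partial=d/dx$, set

$$\Delta_0=-R(-\partial/\gamma)(e^{-\gamma x}G_*).$$

Let $\mathbb P_1$ have density $(f+\Delta_0)e^{\gamma xy}$. The difference of the two densities is $\Delta_0$ at $y=0$. Conjugating $\partial$ by $e^{\gamma x}$ turns it into $\partial-\gamma$, so the difference at $y=1$ is

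$$\Delta_1=G+e^{\gamma x}\Delta_0=G-R(1-\partial/\gamma)G_*=(G-G_*)+R(\partial/\gamma)G_*.$$

The first $k$ moments of $G-G_*$ vanish. It is therefore the $k$-th derivative of

$$\int_{-1}^x\frac{(x-x')^{k-1}}{(k-1)!}(G-G_*)(x')\,dx'=-\int_x^1\frac{(x-x')^{k-1}}{(k-1)!}(G-G_*)(x')\,dx'.$$

We have $|G|+|G_*|\le C^k\eta f$. Using the first integral for $x\le0$ and the second for $x\ge0$, we bound this antiderivative by $C^k\eta f$ as well. Thus, for both $y=0$ and $y=1$,

$$
\Delta_y=\sum_{j=k}^{2k-1}\partial^jg_{yj},\qquad |g_{yj}|\le C^k\eta f, \tag{A3}
$$

with derivatives taken as distributions on $\mathbb R$. In particular, $\int\Delta_y=0$.

We also need a pointwise bound. For $j<2k$, write $\partial^jG_*=(1-x^2)^{2k+4-j}u_j$. Then
$$u_{j+1}=(1-x^2)u_j'-2(2k+4-j)xu_j,$$
so $[u_{j+1}]\le Ck[u_j]$. It follows that on $(-1,1)$,

$$
|\Delta_y/f|+|(\Delta_y/f)'|\le\eta(Ck)^{2k}. \tag{A4}
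$$

From now on assume $\eta\le(C_1k)^{-2k}$, with $C_1$ a large constant. For $0\le\tau\le1$, the law $\mathbb P_\tau=(1-\tau)\mathbb P_0+\tau\mathbb P_1$ then has density

$$f(x)e^{xy}\{1+\tau h_y(x)\},\qquad |h_y|\le\tfrac12,\quad |h_y'|\le\tfrac12.$$

So $\mathbb P_1$ is a probability law, and it is logistic with first slope $1+\eta$.

We have $\int fe^x\ge\int f\ge1/4$ and $\int x^2f=\frac1{11}\int f$. Hence each outcome has probability at least $1/4$ under every $\mathbb P_\tau$, and $E_\tau(\widetilde X^\top\widetilde X)\succeq I/88$. Both $\mathbb P_0$ and $\mathbb P_1$ belong to $\mathcal P$.

**Step 2: reduction to a smoothing bound.** Let $\varphi$ be a smooth, compactly supported function of the noisy Gram matrix $\widetilde{\mathbf Z}^\top\widetilde{\mathbf Z}$ of one block. We claim that, when $a_k\ge1$,

$$
\Bigl|\frac d{d\tau}E_\tau\varphi\Bigr|\le\theta\,(E_\tau\varphi^2)^{1/2},\qquad \theta=m\eta\,C^ka_k^{-k/2}. \tag{A5}
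$$

Let $\mathbb Q_\tau$ be the law of this Gram matrix. Its density with respect to $\mathbb Q_0$ is a polynomial in $\tau$, bounded above and away from zero. The functions $\varphi$ are dense in $L^2(\mathbb Q_\tau)$, so (A5) bounds the Fisher information for $\tau$ by $\theta^2$.

Integrating over $\tau$ shows that the square roots of the densities of $\mathbb Q_0$ and $\mathbb Q_1$ are within $\theta/2$ in $L^2$. For $K$ independent blocks, the total variation distance is then at most $\sqrt K\theta/2$. This is at most $1/2$ when $\eta\le C^{-k}\{a_k^k/(mn)\}^{1/2}$. Taking the largest $\eta$ allowed by this constraint and by Step 1 proves (11).

It remains to prove (A5). Define

$$\Phi(x,y)=E_\tau(\varphi\mid x_1=x,y_1=y),\qquad \Phi_2(x,y)=E_\tau(\varphi^2\mid x_1=x,y_1=y).$$

The function $\Phi$ extends smoothly to all real $x$. By symmetry among the records,

$$
\frac d{d\tau}E_\tau\varphi=m\sum_y\int\Delta_y(x)\Phi(x,y)\,dx. \tag{A6}
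$$

Fix $y$, and put $m_0=9(p+2)$ and $\kappa=1+m/k$. Let $n_y$ count the indices $i\ge2$ with $y_i=y$. Define the event
$$\mathcal G=\{n_y\ge\max(m/8,\ 2m_0k)\}.$$
Then

$$
P(\mathcal G^c)\le e^{Ck-cm}\le C^k\kappa^{-4k}. \tag{A7}
$$

The first inequality is Hoeffding's when $m\ge16m_0k$, and is trivial otherwise. Write $\Phi=\Phi_{\mathcal G}+\Phi_{\mathcal G^c}$ for the contributions of the two events.

**Step 3: integration by parts in the other records.** Condition on all the responses. Let $I$ be the set of rows with $y_i=y$, including row 1. For $i\in I$, let $U_{i0}$ be the standard normal noise variable attached to the response; it is defined even when $\sigma=0$. Put

$$w_{il}=\frac{X_{il}+\sigma U_{il}}{\sqrt s},\qquad w_i=w_{i1},\qquad v_i=(1,U_{i0},w_{i2},\dots,w_{ip},w_i).$$

With all other variables held fixed, the Gram matrix is an affine function of

$$T=\sum_{i\in I}\bigl(w_i,\ U_{i0}w_i,\ w_{i2}w_i,\dots,w_{ip}w_i,\ w_i^2/2\bigr).$$

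Thus $\varphi=\chi(T)$, where $\chi$ has bounded derivatives and may depend on the variables held fixed. Note that $\partial T/\partial w_i=v_i$.

For $i\in I\setminus\{1\}$, the vectors $v_i$ are i.i.d. Their nonconstant coordinates are independent and sub-Gaussian, with bounded densities. The logarithmic derivative $\ell$ of the density of $w_i$ satisfies $E\ell(w_i)^4\le C$.

These bounds are uniform in $\sigma$ and $\tau$. To see this, recall that the score of an independent sum is the conditional expectation of the score of either summand. For $\sigma\ge1$ use the Gaussian summand. For $\sigma<1$ use the covariate, together with $\int(f'/f)^4f<\infty$ and the bounds on $h_y$.

Take a group of $m_0$ such rows. Let $\Omega=\sum_iv_i^\top v_i$, summed over the group, and let $\omega$ be its smallest eigenvalue. We show that $E\omega^{-2}\le C$.

For any unit vector $a$ and $0<r\le1/4$, we have $P(|v_ia|\le r)\le C\sqrt r$. If the part of $a$ beyond its first coordinate has norm at least $\sqrt r$, this follows from the bounded densities. Otherwise it follows from Markov's inequality. For a square matrix, the squared Frobenius norm of the inverse equals the sum of the inverse squared distances from each row to the span of the others. So the Gram matrix of $p+2$ rows has smallest eigenvalue below $r$ with probability at most $Cr^{1/4}$. The group contains nine independent sets of $p+2$ rows. Hence $P(\omega<r)\le Cr^{9/4}$, and $E\omega^{-2}\le C$.

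We now integrate by parts in the manner of Malliavin calculus. The identity
$$\nabla\chi(T)=\sum_i\Omega^{-1}v_i^\top\,\partial_{w_i}\chi(T),$$
with the sum over the group, yields

$$
E\nabla\chi(T)=E\{\chi(T)\zeta\},\qquad \zeta=-\sum_i\{\partial_{w_i}+\ell(w_i)\}(\Omega^{-1}v_i^\top). \tag{A8}
$$

This also holds conditionally on all variables other than the $w_i$ of the group. Since $|\Omega^{-1}v_i^\top|\le\omega^{-1/2}$ and $v_i\Omega^{-1}v_i^\top\le1$, direct differentiation gives

$$|\zeta|\le\sum_i\{|\ell(w_i)|\,\omega^{-1/2}+3\omega^{-1}\}.$$

Thus $E|\zeta|^2\le C$. The same bound holds with $\Omega+rI$ in place of $\Omega$, so letting $r\downarrow0$ justifies (A8) by dominated convergence. Taking $\chi=1$ shows that $E\zeta=0$.

On $\mathcal G$, form $2k$ disjoint collections, each consisting of $\lfloor n_y/(2m_0k)\rfloor\ge c\kappa$ disjoint groups. Average $\zeta$ over the groups in each collection. The averages $\bar\zeta_1,\dots,\bar\zeta_{2k}$ are independent of each other and of row 1, and $E|\bar\zeta_l|^2\le C/\kappa$. Applying (A8) once in each of $r\le2k$ collections gives

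$$
E\{\nabla^r\chi(T)\mid v_1\}=E\{\varphi\,\bar\zeta_1\otimes\dots\otimes\bar\zeta_r\mid v_1\}. \tag{A9}
$$

**Step 4: derivatives in the first record.** The vector $T$ is quadratic in $w_1=(x+\sigma U_{11})/\sqrt s$. Its first derivative in $w_1$ is $v_1$, and its second is the last coordinate vector $e$. Therefore

$$\partial_x^j\chi(T)=s^{-j/2}\sum_{j/2\le r\le j}\frac{j!}{(2r-j)!\,(j-r)!\,2^{j-r}}\ \nabla^r\chi(T)\bigl[v_1^{\otimes(2r-j)},e^{\otimes(j-r)}\bigr].$$

The combinatorial coefficient is at most $2^jj^{j-r}$. Given $x\in[-1,1]$, the $L^2$ norm of $|v_1|^{2r-j}$ is at most $(C\sqrt j)^{2r-j}$.

Apply (A9) and the Cauchy–Schwarz inequality, and then average over the responses. For $k\le j<2k$, we obtain

$$
\begin{aligned}
|\partial_x^j\Phi_{\mathcal G}|&\le C^ks^{-j/2}\sum_{j/2\le r\le j}j^{j-r}\,j^{r-j/2}\,\kappa^{-r/2}\,\Phi_2^{1/2}\\
&\le C^k\Bigl(\frac k{s\sqrt\kappa}\Bigr)^{j/2}\Phi_2^{1/2}\ \le\ C^ka_k^{-k/2}\,\Phi_2^{1/2}.
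\end{aligned}\tag{A10}
$$

The last inequality uses $a_k=s\sqrt\kappa/k\ge1$. Also $\int f\,\Phi_2^{1/2}dx\le C(E_\tau\varphi^2)^{1/2}$. Together with (A3), this gives

$$
\Bigl|\int\Delta_y\Phi_{\mathcal G}\,dx\Bigr|\le\eta\,C^ka_k^{-k/2}(E_\tau\varphi^2)^{1/2}. \tag{A11}
$$

It remains to treat $\Phi_{\mathcal G^c}$. If $\sigma\ge1$, Gaussian integration by parts in $U_{11}$ gives

$$|\partial_x^j\Phi_{\mathcal G^c}|\le\sigma^{-j}\{j!\,P(\mathcal G^c)\,\Phi_2\}^{1/2}.$$

By (A7), the bound (A10) then holds for $\Phi_{\mathcal G^c}$, and so does (A11).

If $\sigma<1$, then $1\le a_k\le2\sqrt\kappa/k$, so $k^{2k}\le(4\kappa)^k$. Using (A4) and (A7) directly,

$$\Bigl|\int\Delta_y\Phi_{\mathcal G^c}\,dx\Bigr|\le\eta\,C^kk^{2k}\kappa^{-2k}(E_\tau\varphi^2)^{1/2}\le\eta\,C^ka_k^{-k/2}(E_\tau\varphi^2)^{1/2}.$$

Substituting these bounds in (A6) proves (A5), and hence (11). ∎

### A.6 Proof of Theorem 3.3

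*Part (b).* Suppose $ms=n^{o(1)}$. Let $h_n$ be the denominator of $k_n$ in (12). Then $h_n\to\infty$ and $h_n=o(\log n)$, so $k_n\to\infty$.

Fix $\vartheta>0$ and let $k=\lfloor\vartheta k_n\rfloor$. As a function of $\log k$, the quantity $\log a_k$ is $3/2$-Lipschitz. Also $\log\{(\log n)/k\}=O(\log h_n)$. Hence
$$\log_+a_k+4\log k=h_n+O(\log h_n),$$
and so

$$
(1\vee a_k)^k\,k^{4k}=n^{\vartheta+o(1)}. \tag{A12}
$$

If $\vartheta<1$, the first term in (10) eventually dominates. The error of $\hat\beta_k$ is then at most $2C^kk^{-2k}$.

Now let $\vartheta>1$ and let $n$ be large. If $a_k\ge1$, then (11) and (A12) give $\mathcal R\ge C^{-k}k^{-2k}$. If $a_k<1$, then (A12) gives $k^{-2k}\le n^{-1/2}\le C\mathcal R$.

Letting $\vartheta\to1$ from both sides proves (12). A diagonal argument gives a sequence $k\sim k_n$ that attains it. For the polylogarithmic designs, $h_n\sim(4+\nu)\log\log n$ and $\log k_n\sim\log\log n$. This gives (13).

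*Part (a).* Sufficiency follows from the proof of (b). Conversely, suppose $ms\ge n^\alpha$ along a subsequence, for some $\alpha>0$. Fix an integer $k\ge6/\alpha$. Since $a_k\ge k^{-3/2}\sqrt{ms}$, eventually $a_k^k\ge n^2\ge mn$. By (11), $\mathcal R$ stays bounded away from zero on this subsequence.

*Part (c).* The upper bounds are in Proposition 3.1. If $ms\to\infty$ along a subsequence, then (11) with $k=4$ gives
$$n\mathcal R^2\ge c\min(n,\ ms^4)\to\infty.$$

For fixed $m$ and $\sigma$, let $k=\lfloor c_1\Gamma\rfloor$, where $c_1<1/2$ is a small constant. If $k=0$, use $\mathcal R\ge c/\sqrt n$. Otherwise,

$$a_k\ge\max\Bigl\{\frac sk,\ \Bigl(\frac{ms^2}{k^3}\Bigr)^{1/2}\Bigr\}\ge\frac1{2c_1}.$$

For $c_1$ small enough, (11) gives $\liminf n\mathcal R^2\ge e^k/m$. Since $m\le\Gamma^3$, this is at least $ce^{c\Gamma}$. ∎

### A.7 Proof of Corollary 3.1

*Parts (a) and (c).* The sum of the released response column of a block is $N(\sum_iy_i,\ m\sigma^2)$. Privacy clearly requires $\sigma>0$. Changing one response shifts this sum by $\mu=(m\sigma^2)^{-1/2}$ standard deviations.

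Apply the definition of DP to the event that the log likelihood ratio of this sum exceeds $2\varepsilon$. With $Z\sim N(0,1)$, we get
$$\delta\ge(1-e^{-\varepsilon})\,P(Z\ge2\varepsilon/\mu).$$
Hence $P(Z\ge2\varepsilon/\mu)\le2\delta/\varepsilon\le2\sqrt\delta\le0.2$. This forces $m\sigma^2\ge c\Pi$.

It follows that $\Gamma\ge c\Pi^{1/3}$, and that $\Gamma\ge c\Pi$ when $m=1$. Theorem 3.3(c) gives (a). If $\Gamma=O(\Pi^{1/3})$, then $m(1+\sigma^2)^2=O(\Pi)$. Together with $m\sigma^2\ge c\Pi$, this gives (c).

*Part (b).* By Theorem 3.3(c), only privacy needs proof. Privacy amplification through noncentral Wishart laws has been studied by Ding et al. (2022) and Pierquin et al. (2026). The following direct argument gives the bound that we need.

Suppose record 1 changes. The release of its block is equivalent to the noisy sample mean and the noisy centered scatter matrix, which are independent. By composition, it suffices to show that each is $(\varepsilon/2,\delta/2)$-DP.

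The mean has sensitivity at most $2\sqrt d/m$ and noise standard deviation $m^{-1/2}$. The Gaussian mechanism is $(\varepsilon',\delta')$-DP for $\varepsilon'<1$ when the ratio of standard deviation to sensitivity exceeds $\sqrt{2\log(1.25/\delta')}/\varepsilon'$ (Dwork and Roth, 2014). This holds here for large $C_0$.

The scatter matrix is noncentral Wishart with $m-1$ degrees of freedom and noncentrality matrix $\Omega_0+z^\top z$. Here $\Omega_0$ is the scatter matrix of the other raw records, $\bar D_{-1}$ is their mean, and
$$z=\sqrt{1-1/m}\,(D_1-\bar D_{-1}),\qquad |z|^2\le4d.$$
In law, the noisy scatter matrix is a sum of two independent Wishart matrices. One has $d$ degrees of freedom and noncentrality $\Omega_0$, and does not involve record 1. The other, $S$, has $m'=m-1-d$ degrees of freedom and noncentrality $z^\top z$.

Averaging the Gaussian likelihood ratio over rotations gives the density of $S$ relative to the central Wishart law:

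$$\Lambda_z(S)=e^{-|z|^2/2}\sum_{j\ge0}\frac{a^j}{j!}\prod_{i=0}^{j-1}\Bigl(1+\frac{2i}{m'}\Bigr)^{-1},\qquad a=\frac{zSz^\top}{2m'}.$$

The product lies between $e^{-j(j-1)/m'}$ and $1$. Jensen's inequality for a Poisson variable with mean $a$ therefore gives

$$-\frac{a^2}{m'}\le\log\Lambda_z(S)-\Bigl(a-\frac{|z|^2}2\Bigr)\le0.$$

By Bernstein's inequality, $|S/m'-I|\le C\sqrt{\log(1/\delta)/m'}$ with probability at least $1-\delta/2$. Let $z'$ be the vector for the neighboring data set. On this event,

$$|\log\Lambda_z(S)-\log\Lambda_{z'}(S)|\le C\sqrt{\log(1/\delta)/m'}\le\varepsilon/2$$

for large $C_0$. Hence $S$, and with it the scatter matrix, is $(\varepsilon/2,\delta/2)$-DP. ∎
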